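\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbf E\,}
\newcommand{\PP}{\mathbf P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The threshold for the logarithmic least common denominator]
{The sharp threshold for the logarithmic least common denominator
in the Littlewood--Offord problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,X_2,\ldots$ be independent identically distributed random
variables and $M(1)=\mathbf E\min\{(X_1-X_2)^2,1\}$. Eliseeva, G\"otze and
Zaitsev estimated the concentration function of $\sum a_kX_k$ at the scale
$1/D$ for unit vectors $a$ whose logarithmic least common denominator, with
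parameter $L$, is at least $D$. They assumed that $L^2M(1)\ge1$. We construct
examples showing that this assumption cannot be relaxed to $L^2M(1)\ge1/6$,
and we prove that every constant larger than $1/6$ is admissible. More
precisely, we find, up to absolute constants, the supremum of the concentration
function over all distributions and vectors with given values of $L^2M(1)$
and $D/L$. For large $D/L$ its order is $L/D$ above the threshold,
$(L/D)\log(D/L)$ at the threshold, and $(L/D)^{6L^2M(1)}$ below it.
\end{abstract}

\keywords{concentration functions, the Littlewood--Offord problem, least
common denominator, lower bounds, correlation inequalities}

\subjclass{Primary 60E15; secondary 60E07, 60G50}

\maketitle

\section{Introduction}

Consider independent random variables $X,X_1,X_2,\ldots$ with the same
non-degenerate distribution $F$. For $a=(a_1,\ldots,a_n)\in\R^n$, write $F_a$
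for the distribution of $S_a=\sum_{k=1}^na_kX_k$. The Littlewood--Offord
problem asks how the arithmetic structure of $a$ limits the concentration
function
$$Q(F_a,\tau)=\sup_{x\in\R}F_a\{[x,x+\tau]\},\qquad\tau\ge0.$$
The spread of $F$ will be measured by
$$M(\tau)=\E\min\{\widetilde X^2/\tau^2,1\},\qquad
\widetilde X=X_1-X_2,\quad\tau>0.$$
Throughout, $c$ stands for positive absolute constants, not necessarily equal.
The notation $A\ll B$ means $A\le cB$, and $A\asymp B$ means $A\ll B\ll A$.
Norms and distances in $\R^n$ are Euclidean, $\langle y\rangle$ is the distance
from $y\in\R$ to the nearest integer, and $\log_+y=\max\{0,\log y\}$.

Rudelson and Vershynin \cite{RV08,RV09} and Friedland and Sodin \cite{FS}
bounded $Q(F_a,\tau)$ for vectors whose multiples $ta$ keep away from $\Z^n$;
see also \cite{El,EZ}. Vershynin \cite{V} let the required distance grow
with~$t$:
\begin{equation}\label{condV}
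\dist(ta,\Z^n)\ge L\sqrt{\log_+(t/L)}\qquad\text{for }0<t\le D.
\end{equation}
The largest such $D$ is his logarithmic least common denominator of $a$. For
$\|a\|=1$ he obtained $Q(F_a,1/D)\le CL/D$, with $C$ depending on~$F$, provided
that $\E|X|<\infty$, $Q(F,\tau)\le1-p$ for some $\tau>0$, and $L^2\ge1/p$.
Eliseeva, G\"otze and Zaitsev \cite{EGZ} worked with the closely related
condition
\begin{equation}\label{cond}
\dist(ta,\Z^n)\ge f_L(t)\qquad\text{for }0<t\le D,
\end{equation}
where $f_L(t)=t/6$ for $t<eL$ and $f_L(t)=L\sqrt{\log(t/L)}$ for $t\ge eL$.
Their main theorem has an absolute constant and needs no moments.

\begin{proposition}[{\cite[Theorem 1]{EGZ}}]\label{prop}
If $\|a\|=1$, condition \eqref{cond} holds and $L^2M(1)\ge1$, then
\begin{equation}\label{egz}
Q\Big(F_a,\frac1D\Big)\ll\frac1{D\sqrt{M(1)}}.
\end{equation}
\end{proposition}

A binomial example in \cite{EGZ} shows that the right-hand side of \eqref{egz}
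has the correct order. What can still be improved is the hypothesis. The
parameter $L$ is absent from \eqref{egz}, and a smaller $L$ admits a
larger~$D$. Constant factors matter here: a lower bound
$\dist(ta,\Z^n)\ge\alpha$ is sufficient for $t$ up to $L\exp(\alpha^2/L^2)$,
so dividing $L^2$ by a constant raises this value of $D/L$ to a power.

The later multidimensional results of Rudelson and Vershynin
\cite[Theorem~7.5]{RV16} and Rudelson \cite[Theorem~3.9]{Ru} retain a
restriction of the same kind, namely $L^2\gg m/p$ in dimension $m$. The papers
\cite{EZ2,GZ} bound $Q(F_a,\tau)$ by concentration functions of infinitely
divisible laws, which then remain to be estimated. We know of no result which
determines how far the restriction on $L$ can be weakened, or what the order of
$Q(F_a,1/D)$ is when it fails. In this paper we answer both questions. Put
\begin{equation}\label{W}
\lambda=6L^2M(1),\qquad R=\frac DL,\qquad
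W(\lambda,R)=\frac1R\int_0^R\frac{dt}{(1+t^2)^{\lambda/2}}.
\end{equation}
An elementary calculation shows that, for $R\ge2$,
\begin{equation}\label{order}
W(\lambda,R)\asymp
\begin{cases}
R^{-\min\{\lambda,1\}}\,\min\big\{\log R,\ |\lambda-1|^{-1}\big\},
&0<\lambda\le2,\\
R^{-1}\lambda^{-1/2},&\lambda\ge2.
\end{cases}
\end{equation}
The second line is the right-hand side of \eqref{egz}, up to a constant.

We begin with the examples. They use the distributions
\begin{equation}\label{three}
\PP\{X=1\}=\PP\{X=-1\}=p/2,\qquad\PP\{X=0\}=1-p,
\end{equation}
for which $M(1)=\PP\{\widetilde X\ne0\}=2p-3p^2/2$.

\begin{theorem}\label{lower}
For every $\eta\in(0,1)$ there is a number $L_0(\eta)$ with the following
property. For all $L\ge L_0(\eta)$ and $D>0$ there is a unit vector $a$,
satisfying both \eqref{condV} and \eqref{cond}, such that
$$Q\Big(F_a,\frac1D\Big)\gg W\big((1+\eta)\lambda,R\big),\qquad
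Q(F_a,0)\gg(2R+2)^{-(1+\eta)\lambda}$$
whenever $X$ has distribution \eqref{three} with $0<p\le\eta/10$.
\end{theorem}

The next theorem says that there are no worse examples. It contains
Proposition~\ref{prop} and places no restriction on $L$.

\begin{theorem}\label{upper}
For every non-degenerate $F$, all $L,D>0$ and every unit vector $a$
satisfying \eqref{cond}, we have
$$Q\Big(F_a,\frac1D\Big)\ll W(\lambda,R).$$
\end{theorem}

Let $Q^*(\lambda,R)$ be the supremum of $Q(F_a,1/D)$ over all $n$, $F$, $L$,
$D$ with $6L^2M(1)=\lambda$ and $D/L=R$, and all unit vectors $a\in\R^n$
satisfying~\eqref{cond}.

\begin{corollary}\label{exact}
$Q^*(\lambda,R)\asymp W(\lambda,R)$ for all $\lambda>0$ and $R>0$.
\end{corollary}

\begin{corollary}\label{threshold}
Let $C(\varkappa)$ be the best constant in \eqref{egz} when the assumption
$L^2M(1)\ge1$ of Proposition~\ref{prop} is replaced by $L^2M(1)\ge\varkappa$.
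Then $C(\varkappa)=\infty$ for $\varkappa\le1/6$, and
$$C(\varkappa)\asymp\frac1{\varkappa-1/6}\qquad
\text{for }1/6<\varkappa\le1.$$
\end{corollary}

The integrand in \eqref{W} is the characteristic function of a symmetrized
gamma distribution. The threshold $\lambda=1$ is the point at which the density
of this distribution ceases to be bounded.

Below the threshold, a constant depending on $F$ and $L$ would not save
\eqref{egz}. Indeed, if $\lambda<\lambda'<1$, Theorem~\ref{lower} provides a
single pair $F,L$ with $6L^2M(1)=\lambda$ for which
$\sup_aQ(F_a,1/D)\gg(L/D)^{\lambda'}$ for all $D\ge L$. Since
$\lambda\le12pL^2$ and $Q(F,1/2)=1-p$ in these examples, Vershynin's assumption
$L^2p\ge1$ cannot be replaced by $L^2p\ge\varkappa$ with $\varkappa<1/12$. To
reach $W(\lambda,R)$ itself, and in particular the logarithm at $\lambda=1$, we
let $p$ decrease as $R$ grows. Thus our results are sharp in the class of all
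distributions. We do not determine the threshold for each individual~$F$.

Applying Theorem~\ref{upper} to the variables $X_k/\tau$, and then letting
$\tau\to0$, we obtain bounds at all scales.

\begin{corollary}\label{scales}
Let $P=\PP\{\widetilde X\ne0\}$. Under the conditions of Theorem~\ref{upper},
for every $\tau>0$,
$$Q\Big(F_a,\frac\tau D\Big)\ll W\big(6L^2M(\tau),R\big),\qquad
Q(F_a,0)\ll W(6L^2P,R).$$
\end{corollary}

The estimate $Q(F_a,0)\ll1/(D\sqrt P)$ was derived in \cite{EGZ} for $L^2P>1$.
By Corollary~\ref{scales} it holds for $L^2P>1/6$, with a constant depending
on $L^2P$. By Theorem~\ref{lower} it fails for every value $L^2P<1/6$.

Let us explain where the number $1/6$ comes from. In \cite{EGZ}, as in
\cite{FS,RV09,V}, the arithmetic condition enters through the inequality
\begin{equation}\label{eight}
1-\cos2\pi y\ge8\langle y\rangle^2.
\end{equation}
Even with no other losses, this gives the exponent $4L^2M(1)$ and the
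threshold $1/4$. The constant in \eqref{eight} is attained at half-integers. On
the other hand, the mean values of $1-\cos2\pi y$ and $\langle y\rangle^2$ are
in the ratio $12$. The main step of the paper is to show that, after
integration, $8$ may be replaced by $12$, although no equidistribution is
assumed. For a finite measure $\nu$ on $\R$ with finite support, set
\begin{equation}\label{psi}
\psi(t)=\int(1-\cos2\pi tx)\,\nu\{dx\},\qquad
\rho(t)=12\int\langle tx\rangle^2\,\nu\{dx\}.
\end{equation}

\begin{theorem}\label{analytic}
Let $R>0$ and $\rho(t)\ge\log t-1$ for $0<t\le R$. Then, for all $\mu>0$,
$$\int_0^Re^{-\mu\psi(t)}\,dt\ll\int_0^R\min\{1,t^{-\mu}\}\,dt.$$
\end{theorem}

To prove this, we regard $e^{-\beta\psi}$, with a Gaussian cutoff, as the
density of a random frequency $\xi$. We show that any tendency of the numbers
$x\xi$ to gather near half-integers is outweighed by a loss in the entropy
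of~$\xi$. One ingredient, Lemma~\ref{ginibre}, is essentially known. It is the
inequality of Regev and Stephens-Davidowitz \cite{RS} for Gaussian sums over
lattices, which Price \cite{Pr} carried over to compound Poisson laws on finite
Abelian groups. We prove the version we need by Ginibre's duplication of
variables \cite{Gi}. Inequality \eqref{double} below is a quantitative form of
the monotonicity established in \cite{Pr,RS}. The passage from
Theorem~\ref{analytic} to Theorem~\ref{upper} is the argument of Ess\'een
\cite{Es68} and of \cite{EGZ}, arranged so that nothing is lost in the
exponent.

\section{Proofs}

For a distribution $H$ with characteristic function $\widehat H$, Ess\'een's
inequality \cite{Es66} states that
\begin{equation}\label{esseen}
Q(H,1/D)\ll\frac1D\int_0^D|\widehat H(t)|\,dt,\qquad D>0.
\end{equation}
If $\widehat H\ge0$ on $\R$, then the two sides of \eqref{esseen} have the same
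order; see \cite[Chapter~II, Lemma~1.5]{AZ}.

\begin{proof}[Proof of Theorem~\ref{lower}]
The vector will be a randomly perturbed geometric progression. Let $L\ge2$ and
$$\theta=\frac\eta{10},\qquad N=\frac{12L^2}{1-\theta},\qquad
n=\lceil N\log(2R+2)\rceil,\qquad\omega=e^{-n/N}\le\frac1{2R+2}.$$
Take independent $U_k$ uniformly distributed on $[k-1,k]$, and put
$x_k=\frac14e^{-U_k/N}$, $k=1,\ldots,n$. With $g_1(y)=12\langle y\rangle^2$ and
$g_2(y)=1-\cos y$, define
$$\Sigma_i(t)=\frac1N\sum_{k=1}^ng_i(tx_k),\qquad\text{so that}\qquad
\E\Sigma_i(t)=\int_{t\omega/4}^{t/4}g_i(y)\,\frac{dy}y.$$

We have $0\le g_i(tx_k)\le3\min\{1,t^2e^{-2(k-1)/N}\}$. For $t\ge2$ the squares
of these bounds sum to at most $cN\log t$. By Hoeffding's inequality,
$$\PP\big\{|\Sigma_i(t)-\E\Sigma_i(t)|>\tfrac12\theta\log t\big\}
\le2\,t^{-c\theta^2N}.$$
If $L\ge L_0(\eta)$, these probabilities sum to less than $1$ over $i=1,2$ and
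$t=2+j\theta/36$, $j=0,1,\ldots$. Since $\sum x_k\le N/2$, the functions
$\Sigma_i$ and $\E\Sigma_i$ are $6$-Lipschitz. Hence we can fix
$x_1,\ldots,x_n$ so that
\begin{equation}\label{dev}
|\Sigma_i(t)-\E\Sigma_i(t)|\le\theta\log t\qquad\text{for all }t\ge2,\ i=1,2.
\end{equation}
The sum $\sum x_k^2$ differs from $N(1-\omega^2)/32$ by at most $1/16$.
Therefore $\sigma^2=L^{-2}\sum x_k^2$ lies in $[1/4,1/2]$. Define the unit
vector
$$a=\big(x_1/L,\ldots,x_n/L,\sqrt{1-\sigma^2}\,\big)\in\R^{n+1}.$$

Conditions \eqref{condV} and \eqref{cond} require that
$d(t)=L^{-2}\dist(Lta,\Z^{n+1})^2$ be at least $\log t$ and $f_1(t)^2$ for
$0<t\le R$. If $t\le2$, then $tx_k\le1/2$ and $d(t)\ge\sigma^2t^2\ge t^2/4$,
which is enough. Let $2\le t\le R$. All integrals $\int_{1/2}^y(g_1-1)$ are at
most $1/(3\sqrt3)<1/5$ in absolute value. By the second mean value theorem and
the bound $t\omega/4\le1/8$,
$$\E\Sigma_1(t)\ge\int_{1/8}^{1/2}12y\,dy+\log\frac t2-\frac25\ge\log t.$$
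Now \eqref{dev} gives $d(t)\ge\Sigma_1(t)/(1-\theta)\ge\log t\ge f_1(t)^2$.

Next we bound $\Sigma_2$. For $0\le t\le8$ we have
$\Sigma_2(t)\le t^2/48\le\frac12\log(1+t^2)$. For $t\ge8$,
$$\E\Sigma_2(t)\le\int_0^2\frac y2\,dy+\log\frac t8
-\int_2^{t/4}\frac{\cos y}y\,dy\le2+\log\frac t8\le\log t.$$
Thus $\Sigma_2(t)\le\frac12(1+\theta)\log(1+t^2)$ for all $t\ge0$. For the
distribution \eqref{three} with $p\le\theta$,
$$\widehat F(t)=1-p\,g_2(t)\ge\exp\Big(-\frac{p\,g_2(t)}{1-2p}\Big).$$
It follows that $\widehat F_a(Lt)\ge(1-2p)(1+t^2)^{-\mu/2}$, where
$$\mu=\frac{pN(1+\theta)}{1-2p}
=\frac{\lambda(1+\theta)}{(1-\theta)(1-2p)(1-3p/4)}
\le\lambda\,\frac{1+\theta}{1-4\theta}\le(1+\eta)\lambda.$$
The converse of \eqref{esseen} yields the first assertion. The second follows
from $\PP\{S_a=0\}\ge(1-p)^{n+1}\gg(2R+2)^{-\mu}$.
\end{proof}

We now prepare the proof of Theorem~\ref{analytic}. Lemmas
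\ref{ginibre}--\ref{pointwise} do not use the hypothesis on $\rho$.

Let $\gamma_T$ be the Gaussian distribution with density
$T^{-1}e^{-\pi t^2/T^2}$. Let $\mathcal P$ be the class of functions
$g(t)=\int\cos(2\pi ty)\,m\{dy\}$, where $m$ is a finite symmetric
non-negative measure. This class is closed under products and under
$g\mapsto e^g$, and it contains $e^{-\beta\psi}$ for $\beta>0$. For
$g\in\mathcal P$ we have $\int g\,d\gamma_T=\int e^{-\pi T^2y^2}m\{dy\}$, so
\begin{equation}\label{mono}
\int g\,d\gamma_T\quad\text{is non-negative and non-increasing in }T.
\end{equation}
The average of $e^{-\pi T^2(y\pm y')^2}$ over the two signs is at least
$e^{-\pi T^2y^2}e^{-\pi T^2y'^2}$. Consequently,
\begin{equation}\label{corr}
\int g_1g_2\,d\gamma_T\ge\int g_1\,d\gamma_T\int g_2\,d\gamma_T,
\qquad g_1,g_2\in\mathcal P.
\end{equation}

Given $\beta,T>0$, put $Z=Z(\beta,T)=\int e^{-\beta\psi}d\gamma_T$, and let
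$\xi$ have the distribution $Z^{-1}e^{-\beta\psi}d\gamma_T$. Define
$$r(x)=\E\cos2\pi x\xi,\qquad u=\E\psi(\xi)=\int(1-r)\,d\nu,\qquad
\delta=-\log Z-\beta u.$$
The number $\delta$ is the relative entropy of $\xi$ with respect to
$\gamma_T$, so $\delta\ge0$. By \eqref{corr}, $r(x)\ge e^{-\pi T^2x^2}>0$.
Letting $x\to0$, we get
\begin{equation}\label{var}
\E\xi^2\le T^2/(2\pi).
\end{equation}
In particular $\PP\{|\xi|\le T\}\ge1/2$, and therefore
\begin{equation}\label{Z}
Z(\beta,T)\asymp\frac1T\int_0^Te^{-\beta\psi(t)}\,dt.
\end{equation}

\begin{lemma}\label{ginibre}
For all real $x,y$ we have $r(x+y)\,r(x-y)\ge r(x)^2\,r(y)^2$.
\end{lemma}

\begin{proof}
The density of $\xi$ is proportional to
$w(t)=\exp(-\beta\psi(t)-\pi t^2/T^2)$. Up to a positive constant factor,
$w(s+t)w(s-t)$ equals
$$e^{-2\pi s^2/T^2}e^{-2\pi t^2/T^2}
\exp\Big(2\beta\int\cos(2\pi sx)\cos(2\pi tx)\,\nu\{dx\}\Big).$$
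Expanding the last exponential, we see that this is a positive semidefinite
kernel in $(s,t)$. Hence the kernel
$$\iint e^{2\pi i(zs-z't)}w(s+t)w(s-t)\,ds\,dt
=\frac12\Big(\int w\Big)^2r\Big(\frac{z+z'}2\Big)\,r\Big(\frac{z-z'}2\Big)$$
is positive semidefinite in $(z,z')$. Apply the Cauchy--Schwarz inequality
with $z=x+y$, $z'=x-y$.
\end{proof}

\begin{lemma}\label{entropy}
Let $v(r)=r(1-r)/(2-r)$ and $V=\int v(r(x))\,\nu\{dx\}$. Then
$\beta V\le\frac85(\delta+\log2)$.
\end{lemma}

\begin{proof}
For $s>0$, let $r_s$ and $u_s$ correspond to the parameters
$(s\beta,T/\sqrt s)$, that is, to the density proportional to $w^s$. We first
show that
\begin{equation}\label{double}
r_{2s}(x)\ge\frac{2r_s(x)}{1+r_s(x)}.
\end{equation}
By Parseval's identity,
$r_{2s}(x)=\int r_s(y)r_s(y+x)\,dy\big/\int r_s(y)^2dy$. In the numerator use
the identity $AB=A^2B/(A+B)+AB^2/(A+B)$, and replace $y$ by $y-x$ in the second
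term. The numerator becomes
$$\int r_s(y)^2\Big(\frac{z_+}{1+z_+}+\frac{z_-}{1+z_-}\Big)dy,\qquad
z_\pm=\frac{r_s(y\pm x)}{r_s(y)}.$$
By Lemma~\ref{ginibre}, $z_+z_-\ge z^2$, where $z=r_s(x)\le1$. The expression
in parentheses increases in $z_\pm$, and for $z_+z_-=z^2$ it equals
$$1-\frac{1-z^2}{1+z^2+z_++z_-}\ge1-\frac{1-z^2}{(1+z)^2}=\frac{2z}{1+z}.$$
This proves \eqref{double}.

It follows that $r_{1/2}\le r/(2-r)$ and $r_{1/4}\le r/(4-3r)$. Hence
$r-r_{1/2}\ge v(r)$ and $r-r_{1/4}\ge\frac32v(r)$, so that $u_{1/2}\ge u+V$ and
$u_{1/4}\ge u+\frac32V$. Put $I(s)=\int w(t)^s\,dt$. Jensen's inequality gives
$$\frac{I(1/2)}{I(1)}\ge e^{\beta u/2},\qquad
\frac{I(1/4)}{I(1/2)}\ge e^{\beta u_{1/2}/4},\qquad
\frac{2T}{I(1/4)}\ge e^{\beta u_{1/4}/4},$$
where we used $2T=\int w^{1/4}e^{\beta\psi/4}\,dt$. Multiplying these bounds and
noting that $I(1)=TZ$, we obtain $\log(2/Z)\ge\beta u+\frac58\beta V$.
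\end{proof}

For a Borel set $B\subset\R$, write $C_B(t)=\int_B\cos(2\pi tx)\,\nu\{dx\}$.

\begin{lemma}\label{harmonics}
If $Y(t)=\beta\sum_{j\ge1}\alpha_jC_B(jt)$ with real $\alpha_j$ and
$\sum|\alpha_j|\le1$, then
\begin{equation}\label{expmom}
\int e^{Y}d\gamma_{T'}\le\exp\Big(\beta\int_Br\,d\nu\Big)
\qquad\text{for all }T'\ge T.
\end{equation}
Moreover, for every integer $j\ge1$,
\begin{equation}\label{excess}
\beta\int\big(r(jx)-r(x)\big)_+\,\nu\{dx\}\le\delta.
\end{equation}
\end{lemma}

\begin{proof}
By convexity, it is enough to prove \eqref{expmom} for $Y(t)=\pm\beta C_B(jt)$.
All powers of $C_B$ belong to $\mathcal P$. Expanding $e^Y$ and using
\eqref{mono}, then \eqref{corr}, and then Jensen's inequality, we find that
$$\int e^Yd\gamma_{T'}\le\int e^{\beta C_B}d\gamma_T
\le\frac{\int e^{\beta C_{\R}}d\gamma_T}{\int e^{\beta C_{\R\setminus B}}d\gamma_T}
=\frac1{\E e^{-\beta C_B(\xi)}}\le e^{\beta\,\E C_B(\xi)}.$$
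This is \eqref{expmom}. On the other hand,
$$\int e^{\beta C_B(jt)}\gamma_T\{dt\}=Z\,\E e^{\beta C_B(j\xi)+\beta\psi(\xi)}
\ge\exp\Big(\beta\int_Br(jx)\,\nu\{dx\}-\delta\Big).$$
Comparing the two bounds for $B=\{x:r(jx)>r(x)\}$ gives \eqref{excess}.
\end{proof}

The hypothesis of Theorem~\ref{analytic} will be used at the points $t$ and
$2t$ simultaneously. Define
$$\varphi(y)=\tfrac65\big(8\langle y\rangle^2+2\langle2y\rangle^2\big),\qquad
\Phi(t)=\int\varphi(tx)\,\nu\{dx\}=\tfrac45\rho(t)+\tfrac15\rho(2t).$$
Then
\begin{equation}\label{phibound}
0\le\varphi(y)\le\tfrac65(1-\cos2\pi y).
\end{equation}
Indeed, on $[0,1/4]$ this follows from $\sin\pi y\ge2\sqrt2\,y$. On $[1/4,1/2]$
the function $\varphi$ is convex, the right-hand side is concave, and they agree
at both ends. From the expansion
$\langle y\rangle^2=\frac1{12}+\pi^{-2}\sum_{j\ge1}(-1)^jj^{-2}\cos2\pi jy$ we
also get
\begin{equation}\label{fourier}
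\varphi(y)=1-\sum_{j\text{ odd}}\frac b{j^2}\cos2\pi jy
+\sum_{4\mid j}\frac{2b}{j^2}\cos2\pi jy,
\end{equation}
where $j$ runs over positive integers and
\begin{equation}\label{sums}
b=\frac{48}{5\pi^2}>0.97,\qquad\sum_{j\text{ odd}}\frac b{j^2}=\frac65,\qquad
\sum_{4\mid j}\frac{2b}{j^2}=\frac15.
\end{equation}

The essential feature of the next lemma is that the coefficient of $\delta$ is
less than one.

\begin{lemma}\label{key}
$\beta\,\E\Phi(\xi)\le\beta u+\frac{15}{16}\,\delta+1$.
\end{lemma}

\begin{proof}
Fix $x$ and write $r=r(x)$. We claim that
\begin{equation}\label{coord}
\E\varphi(x\xi)\le1-r+0.46\,v(r)+\Delta,\qquad
\Delta=\sum_{4\mid j}\frac{2b}{j^2}\big(r(jx)-r\big)_+.
\end{equation}
If $r\ge2/3$, this follows from \eqref{phibound}, because
$\frac15(1-r)\le\frac25v(r)$. Let $r\le2/3$. Every odd number greater than $1$
is adjacent to exactly one multiple $j$ of $4$. By Lemma~\ref{ginibre},
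$$\frac{r((j-1)x)}{(j-1)^2}+\frac{r((j+1)x)}{(j+1)^2}
\ge\frac{2\,r\,r(jx)}{j^2-1}\ge\frac{2\,r\,r(jx)}{j^2}.$$
Therefore \eqref{fourier} and \eqref{sums} give
\begin{align*}
\E\varphi(x\xi)&\le1-br+(1-r)\sum_{4\mid j}\frac{2b}{j^2}\,r(jx)\\
&\le1-br+\tfrac15r(1-r)+\Delta\le1-r+r(0.23-0.2r)+\Delta.
\end{align*}
Since $(0.23-0.2r)(2-r)\le0.46(1-r)$ for $0\le r\le0.85$, the claim follows.

Integrate \eqref{coord} with respect to $\nu$, and apply Lemma~\ref{entropy} and
\eqref{excess}:
$$\beta\,\E\Phi(\xi)\le\beta u+0.736\,(\delta+\log2)+0.2\,\delta
\le\beta u+\tfrac{15}{16}\,\delta+1.\qedhere$$
\end{proof}

\begin{lemma}\label{pointwise}
There are bounded continuous functions $Y_1,Y_2$ such that
$\int e^{Y_i}d\gamma_{T'}\le e^{5\delta+4}$ for all $T'\ge T$ and, for all real
$t$,
\begin{align}
\beta\Phi(t)&\ge\beta u-5\delta-4-\tfrac75Y_1(t),\label{Y1}\\
\beta\psi(t)&\ge\tfrac56\beta\Phi(t)+\tfrac16(\beta u-5\delta-4)
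-\tfrac59Y_2(t).\label{Y2}
\end{align}
\end{lemma}

\begin{proof}
Take $B=\{x:r(x)\le1/2\}$. We have $\min\{r,1-r\}\le3v(r)$, and
$3\beta V\le5\delta+4$ by Lemma~\ref{entropy}. Hence
$$\beta\int_Br\,d\nu\le5\delta+4,\qquad
\beta\nu\{B\}\ge\beta u-\beta\int_{\R\setminus B}(1-r)\,d\nu
\ge\beta u-5\delta-4.$$
The functions $\varphi(y)$ and $1-\cos2\pi y-\frac56\varphi(y)$ are
non-negative by \eqref{phibound}. So we can bound $\Phi$ and
$\psi-\frac56\Phi$ from below by restricting the defining integrals to $B$. The
cosine series of these two functions have constant terms $1$ and $\frac16$. By
\eqref{fourier} and \eqref{sums}, the absolute values of their remaining
coefficients sum to $\frac75$ and $\frac56(\frac{13}5-2b)<\frac59$,
respectively. This gives \eqref{Y1} and \eqref{Y2} with functions $Y_i$ of the
form considered in Lemma~\ref{harmonics}, and \eqref{expmom} completes the
proof.
\end{proof}

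\begin{proof}[Proof of Theorem~\ref{analytic}]
The hypothesis implies that
\begin{equation}\label{hyp}
\Phi(t)\ge\log|t|-1\qquad\text{for }0<|t|\le R/2.
\end{equation}
Fix the numbers
$$\eps=10^{-3},\quad\beta=1-\eps,\quad\beta_1=1-\tfrac\eps2,\quad
\beta_3=\tfrac95\beta,\quad\beta_2=(1-2\eps)\beta+2\eps\beta_3.$$
Note that $\beta<\beta_1<1<\beta_2<\beta_3$. Let $K\ge2$ be an absolute
constant, to be chosen in Step~2; until then the constants $c$ do not depend
on~$K$. Put
$$J(\mu,T)=\frac1T\int_{T/2}^T\big(Te^{-\psi(t)}\big)^\mu dt,\qquad
A=\sup_{0<T\le R/K}\log_+\big(T^{\beta_1}Z(\beta_1,T)\big).$$
The number $A$ is finite, since $Z\le1$. In Steps 1--3 we prove that
\begin{equation}\label{claim}
\log J(\beta_2,T_1)\le c+A/50\qquad\text{for }0<T_1\le R/K.
\end{equation}

\emph{Step 1: choice of the scale.} Let $T\in(0,T_1]$ maximize
$T^{1-\eps/4}Z(\beta,T)$. The maximum exists because this function is
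continuous and tends to zero as $T\to0$. We use $\xi,u,\delta,Y_1,Y_2$
corresponding to these $\beta$ and $T$. Set
$$\ell=\log(T_1/T)\ge0,\qquad h=\log\big(T^\beta Z(\beta,T)\big),$$
so that $\beta u=\beta\log T-h-\delta$. By \eqref{Z} and the choice of $T$,
\begin{equation}\label{low}
\log J(\beta,T_1)\le c+\log\big(T_1^\beta Z(\beta,T_1)\big)
\le c+h-\tfrac34\eps\ell.
\end{equation}
For the same reasons,
$\PP\{|\xi|\le yT\}\ll y\,Z(\beta,yT)/Z(\beta,T)\le y^{\eps/4}$ for $0<y\le1$.
Hence
\begin{equation}\label{top}
\E\log_+(T/|\xi|)\ll1.
\end{equation}

\emph{Step 2: a bound for $h$ and $\delta$.} Lemma~\ref{key} can be written as
$$h+\delta/16\le1+\beta\,\E\big(\log T-\Phi(\xi)\big).$$
Let $\Omega=\{|\xi|>R/2\}$; by \eqref{var}, $\PP(\Omega)\le K^{-2}$. We use
\eqref{hyp} and \eqref{top} outside $\Omega$, and \eqref{Y1} on $\Omega$. This
gives
\begin{equation}\label{tail}
h+\delta/16\le c+K^{-2}(|h|+6\delta)+\tfrac75\,\E Y_1(\xi)\mathbf 1_\Omega.
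\end{equation}
Let $q=\beta_1/(\beta_1-\beta)$ be the exponent conjugate to $\beta_1/\beta$.
By H\"older's inequality,
$$\E e^{Y_1(\xi)/q}\le\frac{Z(\beta_1,T)^{\beta/\beta_1}}{Z(\beta,T)}\,
e^{(5\delta+4)/q}\le e^{A-h+(5\delta+4)/q}\le e^{H/q},$$
where $H=q(A+|h|)+5\delta+4$. Since $Y_1\le H+q\,e^{(Y_1-H)/q}$, it follows that
$\E Y_1(\xi)\mathbf 1_\Omega\le K^{-2}H+q$. Substitute this in \eqref{tail} and
fix $K$ large enough. We obtain
$$h+\delta/16\le c+(A+|h|+\delta)/100.$$
Considering the cases $h\ge0$ and $h<0$ separately, we deduce that
\begin{equation}\label{hdelta}
h+\delta/20\le c+A/50.
\end{equation}

\emph{Step 3: an exponent greater than one.} For $T_1/2\le t\le T_1$ we have
$\Phi(t)\ge\log T_1-2$ by \eqref{hyp}. For such $t$, inequality \eqref{Y2}
yields
$$\beta\big(\log T_1-\psi(t)\big)\le c+\tfrac16(\ell+h+6\delta)+\tfrac59Y_2(t).$$
Multiply by $9/5$, exponentiate and integrate, using the bound for
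$\int e^{Y_2}d\gamma_{T_1}$. The result is
\begin{equation}\label{high}
\log J(\beta_3,T_1)\le c+0.3\,(\ell+h)+7\delta.
\end{equation}
By H\"older's inequality,
$J(\beta_2,T_1)\le J(\beta,T_1)^{1-2\eps}J(\beta_3,T_1)^{2\eps}$. When we
insert \eqref{low} and \eqref{high}, the coefficient of $\ell$ is
$0.6\,\eps-0.75\,\eps(1-2\eps)<0$. Therefore
$$\log J(\beta_2,T_1)\le c+(1-1.4\,\eps)h+14\,\eps\delta
\le c+(1-1.4\,\eps)(h+\delta/20),$$
and \eqref{claim} follows from \eqref{hdelta}.

\emph{Step 4: conclusion.} Let $0<\mu\le\beta_2$. Since
$y^\mu\le1+y^{\beta_2}$ for $y\ge0$, inequality \eqref{claim} implies that
\begin{equation}\label{dyadic}
\int_{T/2}^Te^{-\mu\psi(t)}\,dt\ll e^{A/50}\,T^{1-\mu}
\qquad\text{for all }0<T\le R/K.
\end{equation}
Take $\mu=\beta_1<1$ and sum over the intervals $[2^{-k-1}T,2^{-k}T]$, $k\ge0$.
By \eqref{Z} we get $T^{\beta_1}Z(\beta_1,T)\ll e^{A/50}$. Thus $A\le c+A/50$,
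that is, $A\ll1$.

The left-hand side of \eqref{dyadic} is therefore at most
$cT\min\{1,T^{-\mu}\}$. Using \eqref{Z} and \eqref{mono}, and summing over
dyadic intervals once more, we conclude that
$$\int_0^Re^{-\mu\psi}\,dt\ll R\,Z(\mu,R/K)\ll\int_0^{R/K}e^{-\mu\psi}\,dt
\ll\int_0^R\min\{1,t^{-\mu}\}\,dt.$$
For $\mu=\beta_2>1$ the last integral is at most $c\min\{R,1\}$. As the
left-hand side decreases in $\mu$, the case $\mu>\beta_2$ follows as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\nu$ be the sum of point masses of size $1/(12L^2)$ at
$La_1,\ldots,La_n$. By \eqref{cond}, for $0<t\le R$,
$$\rho(t)=L^{-2}\dist(Lta,\Z^n)^2\ge f_1(t)^2
\ge\max\big\{\log t-1,\ \tfrac1{36}\log(1+t^2)\big\}.$$
We claim that
\begin{equation}\label{all}
\frac1{R'}\int_0^{R'}e^{-\mu\psi(t)}\,dt\ll W(\mu,R')
\qquad\text{for }\mu>0,\ 0<R'\le R.
\end{equation}
For $\mu\le54$ this follows from Theorem~\ref{analytic}. For $\mu>54$,
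inequality \eqref{eight} gives $\psi\ge\frac23\rho$, whence
$e^{-\mu\psi(t)}\le(1+t^2)^{-\mu/54}\le(1+\mu t^2/54)^{-1}$. The integral of
this function over $[0,R']$ is at most
$c\min\{R',\mu^{-1/2}\}\ll R'\,W(\mu,R')$.

Let $G$ be the distribution of $\widetilde X$, and define the probability
measure $G^*\{dz\}=\min\{z^2,1\}\,G\{dz\}/M(1)$ on $\R\setminus\{0\}$. From
$|\widehat F|\le\exp(-\frac12(1-|\widehat F|^2))$ we get
$$|\widehat F_a(2\pi Lt)|\le\exp\big(-6L^2\,\E\psi(t\widetilde X)\big)
=\exp\Big(-\int\frac{\lambda\,\psi(tz)}{\min\{z^2,1\}}\,G^*\{dz\}\Big).$$
Since $Q(F_a,1/D)\ll Q(F_a,1/(2\pi D))$, inequality \eqref{esseen} and
Jensen's inequality show that
$$Q\Big(F_a,\frac1D\Big)\ll\sup_{z>0}I_z,\qquad
I_z=\frac1R\int_0^R\exp\Big(-\frac{\lambda\,\psi(tz)}{\min\{z^2,1\}}\Big)dt.$$
If $z\ge1$, then \eqref{Z}, \eqref{mono} and \eqref{all} give
$I_z\ll Z(\lambda,Rz)\le Z(\lambda,R)\ll W(\lambda,R)$. If $z<1$, then
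\eqref{all} and Bernoulli's inequality $(1+z^2t^2)^{1/z^2}\ge1+t^2$ give
$$I_z\ll W(\lambda/z^2,Rz)=\frac1R\int_0^R(1+z^2t^2)^{-\lambda/(2z^2)}\,dt
\le W(\lambda,R).\qedhere$$
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{exact} and~\ref{threshold}]
The upper bound for $Q^*$ is Theorem~\ref{upper}. For the lower bound, fix
$\lambda$ and $R$, and choose $\eta$ so small that
$W((1+\eta)\lambda,R)\ge W(\lambda,R)/2$. Then take $L\ge L_0(\eta)$ so large
that the equation $6L^2(2p-3p^2/2)=\lambda$ has a solution $p\in(0,\eta/10]$,
and apply Theorem~\ref{lower} with $D=LR$. This proves Corollary~\ref{exact}.

Since $D\sqrt{M(1)}=R\sqrt{\lambda/6}$, Corollary~\ref{exact} implies that
$$C(\varkappa)\asymp\sup_{\lambda\ge6\varkappa}\ \sqrt\lambda
\int_0^\infty(1+t^2)^{-\lambda/2}\,dt.$$
The expression under the supremum is infinite for $\lambda\le1$. By
\eqref{order}, it is of order $\lambda/(\lambda-1)$ for $\lambda>1$.
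Corollary~\ref{threshold} follows.
\end{proof}

\end{document}
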